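# A Trichotomy for All Finite Sets of Disjunctive Program Templates, and Its Failure under Strong Negation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the existence of answer sets for classes of propositional disjunctive programs generated from *templates* by substitution and union. For every finite set of templates, possibly extended by any set of one-rule templates, the problem is in P, is polynomial-time Turing equivalent to SAT, or is $\Sigma_2^P$-complete. We give explicit criteria for the three cases, and we do not assume that any particular rule is available. This extends Truszczyński's trichotomy for rule arities and Schaefer's dichotomy for Boolean relations. We then show that the classification does not survive strong negation. Every problem in $\Sigma_2^P$ is polynomial-time Turing equivalent to answer-set existence for some finite set of templates with strong negation. Unless P = NP, such templates therefore yield NP-intermediate problems, and their tractability is undecidable.

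## 1 Introduction

Existence of an answer set (the *EAS problem*) is $\Sigma_2^P$-complete for propositional disjunctive programs (Eiter and Gottlob 1995). Truszczyński (2011) classified its restrictions by rule *arity*, that is, by the numbers of atoms in the head, the positive body and the negative body. Each restriction is in P, NP-complete or $\Sigma_2^P$-complete. He asked whether disjunctive programs also admit a classification in the style of Schaefer (1978), where the building blocks are arbitrary relations.

We answer this question. Our building blocks, called templates, are arbitrary finite programs. A set of templates generates the unions of their substitution instances. Arity classes arise from one-rule templates, and Schaefer's classes from templates without negation. We prove two results.

1. For every set of templates in which all but finitely many are single rules, the EAS problem is in P, is NP-complete, is coNP-hard and in $\Theta_2^P$, or is $\Sigma_2^P$-complete (Theorem 1). Under Turing reductions the two middle cases merge, which gives a trichotomy. The third case is absent for arity classes, but it does occur here: one template gives a problem many-one equivalent to UNIQUE SAT.

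2. If templates may use strong negation, finite sets of templates realize *every* polynomial-time Turing degree in $\Sigma_2^P$, and normal templates realize every degree in NP (Theorem 2).

Strong negation is usually regarded as a notational convenience. It matters here because a substitution must move the literals $a$ and ${\sim}a$ together.

Schaefer-style classifications are known for minimal model checking (Kirousis and Kolaitis 2003) and minimal inference (Durand, Hermann and Nordh 2012). In those problems a single relation describes both a candidate model and the smaller sets that may refute it. For programs, the second relation varies with the candidate. We handle this with SE-models (Turner 2003). Their expressive power for disjunctive and normal programs was determined by Eiter et al. (2013), and for dual-normal programs by Fichte, Truszczyński and Woltran (2015). Our canonical programs adapt the indicator problems of Jeavons, Cohen and Gyssens (1997).

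Non-dichotomy theorems go back to Feder and Vardi (1998). The idea of detecting defects in a grid, so that only well-formed grids matter, comes from work on ontology-mediated queries (Lutz and Wolter 2017; Hernich et al. 2020). The additional difficulty in Theorem 2 is that an atom carries just one bit and has no sort, and substitutions may identify atoms arbitrarily.

All programs in this paper are finite and propositional.

## 2 Preliminaries

A *program* is a set of rules
$$a_1|\dots|a_k\leftarrow b_1,\dots,b_m,\mathit{not}\ c_1,\dots,\mathit{not}\ c_n \qquad (k,m,n\ge0).$$
We write $\mathit{At}(P)$ for the set of atoms of $P$, and $P^T$ for its reduct with respect to $T$ (Gelfond and Lifschitz 1991). A pair $(H,T)$ with $H\subseteq T$ is an *SE-model* of $P$ if $T\models P$ and $H\models P^T$. In that case we call $T\setminus H$ *unfounded for* $T$. An answer set is a model with no nonempty unfounded set.

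Since $S\subseteq T$ implies $P^T\subseteq P^S$, we have the following known property (Eiter et al. 2013):

> (∗) If $(H,S)$ is an SE-model and $T\supseteq S$ is a model, then $(H,T)$ is an SE-model. In particular, $T\setminus S$ is unfounded for $T$.

A *template* is a program $\Pi$. Its *instances* are the programs $\Pi\sigma$, where $\sigma$ maps atoms to atoms and need not be injective. A *language* is a set $\Gamma$ of templates, all but finitely many of which consist of one rule. A *$\Gamma$-program* is a finite union of instances of templates in $\Gamma$. The problem $\mathrm{EAS}(\Gamma)$ asks whether a given $\Gamma$-program has an answer set.

The SE-models of a union are the common SE-models of its parts. Moreover, $(H,T)$ is an SE-model of $\Pi\sigma$ exactly when $(\sigma^{-1}H,\sigma^{-1}T)$ is an SE-model of $\Pi$.

The instances of a fixed template contained in a given program can be listed in polynomial time. We may thus regard the input as a list of instances. We also assume that every template has a model. Instances of the other templates are easy to detect and rule out answer sets, so discarding those templates does not affect the classification.

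We associate two sets of Boolean relations with $\Gamma$.

- $\mathrm{Mod}(\Gamma)$ contains, for each $\Pi\in\Gamma$, the set of models of $\Pi$, viewed as a relation with coordinates $\mathit{At}(\Pi)$.
- $\mathrm{Red}(\Gamma)$ contains, for each $\Pi\in\Gamma$ and each model $T\subseteq\mathit{At}(\Pi)$, the relation $\{H\subseteq T: H\models\Pi^T\}$, with coordinates $T$.

A set of relations is *Schaefer* if one of the operations $\wedge$, $\vee$, majority and $x\oplus y\oplus z$ preserves all its members. It is *$b$-valid* if all its members contain the tuple $(b,\dots,b)$. We use three known facts, where $\Lambda$ is a finite set of nonempty Boolean relations.

**F1** (Schaefer 1978). If $\Lambda$ is Schaefer, satisfiability of conjunctions of $\Lambda$-constraints is in P, even with constants. Otherwise it is NP-complete with constants. It is then also NP-complete without constants, unless $\Lambda$ is 0-valid or 1-valid.

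**F2** (Post 1941; see Chen 2009). If $\Lambda$ is not Schaefer, every operation that preserves $\Lambda$ depends on at most one argument.

**F3** (Buss and Hay 1991). A problem solvable in polynomial time with a constant number of rounds of parallel NP queries is in $\Theta_2^P=\mathrm P^{\mathrm{NP}[\log]}$.

The algorithms in F1 also apply to $\mathrm{Mod}(\Gamma)$ and $\mathrm{Red}(\Gamma)$ for infinite languages. Indeed, the relations of a single rule are clauses. A non-tautological clause preserved by one of the four operations is, respectively, Horn, dual Horn, of width at most two, or a unit clause.

Finally, we define six properties of a program. In each of them, $T$ and $S$ range over its models, and $U$ ranges over the sets unfounded for $T$.

- **(Z)** $\emptyset$ is a model.
- **(E)** $T$ is unfounded for $T$.
- **(M)** $T\setminus U$ is a model.
- **(L)** $T\setminus S$ is unfounded for $T$.
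- **(R1)** $U\cap S$ is unfounded for $S$.
- **(R2)** $U\setminus S$ is unfounded for $T$; and if $U\subseteq S$, then $U$ is unfounded for $S$.

A language has a property if all its templates do. Preimages commute with Boolean operations, so all $\Gamma$-programs then have the property as well.

## 3 The Case of Disjunctive Templates

We first prove the upper bounds. The problem $\mathrm{EAS}(\Gamma)$ is always in $\Sigma_2^P$.

**Lemma 1.**
1. If $\mathrm{Red}(\Gamma)$ is Schaefer, answer sets can be recognized in polynomial time, and $\mathrm{EAS}(\Gamma)$ is in NP.
2. If $\Gamma$ has (Z) or (E), then $\mathrm{EAS}(\Gamma)$ is in P.
3. If $\Gamma$ has (M), a $\Gamma$-program has an answer set if and only if it has a model.

*Proof.* (1) Whether a model has an unfounded set containing a given atom is a satisfiability question over $\mathrm{Red}(\Gamma)$ with constants. (2) Under (Z), $\emptyset$ is an answer set. Under (E), no other set can be one. (3) Under (M), every minimal model is an answer set. □

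**Lemma 2.** If $\Gamma$ has (L), then $\mathrm{EAS}(\Gamma)$ is in $\Theta_2^P$. If in addition $\mathrm{Red}(\Gamma)$ is Schaefer, it is in P.

*Proof.* By (L), an answer set is contained in every model. The only candidate is therefore the intersection of all models. One round of NP queries computes it, and a second round tests it.

Now let one of the four operations, $f$, preserve $\mathrm{Red}(\Gamma)$. In the input $P$, replace the model relation of each template by its closure under $f$. For a single rule, this closure is either the clause itself or the full relation. We obtain a tractable conjunction $C$ whose solutions include all models of $P$.

Fix a model $T$ of a template $\Pi$, and consider the sets $S$ with $T\cap S\models\Pi^T$. By (L), they include all models of $\Pi$. They are closed under $f$, because intersection with $T$ commutes with $f$. So they include the closure of the model relation.

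It follows that $T\setminus S$ is unfounded for $T$ whenever $T$ is a model of $P$ and $S$ is a solution of $C$. Hence an answer set must be the intersection of all solutions of $C$. We compute this set by F1 and test it by Lemma 1(1). □

**Lemma 3.** If $\Gamma$ has (R1) or (R2), then $\mathrm{EAS}(\Gamma)$ is in $\Theta_2^P$. If in addition both $\mathrm{Mod}(\Gamma)$ and $\mathrm{Red}(\Gamma)$ are Schaefer, it is in P.

*Proof.* We partition the atoms of the input into classes. If (R1) holds, we use a single class. Otherwise, two atoms are in the same class when no model separates them. Call an atom *bad* if it belongs to a set $U$ that lies within one class and is unfounded for some model.

Suppose that $U$ witnesses that $a$ is bad, and that $S$ is a model containing $a$. Then $U\cap S$ is unfounded for $S$. Under (R1) this is immediate, and under (R2) it holds because $U\subseteq S$. So answer sets contain no bad atoms.

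Conversely, suppose that a model has a nonempty unfounded set, and take a minimal one, $U$. Then $U$ lies within one class. Indeed, under (R2), a model $S$ splitting $U$ would give the smaller nonempty unfounded set $U\setminus S$. Thus the answer sets are exactly the models without bad atoms.

Three rounds of NP queries compute the classes, compute the bad atoms, and test for such a model. If both sets of relations are Schaefer, the first and third steps are polynomial by F1. For the second step, find any model $S$ containing $a$. If there is none, $a$ is not bad. Otherwise, by the second paragraph, $a$ is bad exactly when some set unfounded for $S$ contains $a$ and lies within its class. This is decided by F1. □

We turn to lower bounds. In Lemmas 4–9, $\Gamma$ is finite. We use four *restrictions* on a model $T$ and an unfounded set $U$.

| Restriction | Requirement | Type |
|---|---|---|
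| $\mathrm{fact}(a)$ | $a\in T$ and $a\notin U$ | 011 |
| $\mathrm{need}(a)$ | $a\in T$ | 001 |
| $\mathrm{ban}(a)$ | $a\notin T$ | 100 |
| $\mathrm{choice}(a)$ | $a\notin U$ | 111 |

A *system* is a $\Gamma$-program together with restrictions, over a specified finite set of atoms. Its models and unfounded sets are those of the program that meet the restrictions. Its answer sets are its models with no nonempty unfounded set.

The *type* of a system $G$ at an atom $a$ consists of three bits $\alpha\beta\gamma$:

- $\alpha=1$ if $G$ has an answer set without $a$;
- $\beta=1$ if $G$ has an answer set with $a$;
- $\gamma=1$ if $G+\mathrm{fact}(a)$ has an answer set.

The table gives the type of each restriction taken alone.

**Lemma 4.** Let two systems share only the atom $a$, and let their types at $a$ be $\alpha\beta\gamma$ and $\alpha'\beta'\gamma'$. Their union has an answer set if and only if $\alpha\alpha'\vee\beta\gamma'\vee\gamma\beta'$ holds.

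*Proof.* A model of the union consists of two models that agree on $a$. It has a nonempty unfounded set exactly when one side has a nonempty unfounded set avoiding $a$, or both sides have an unfounded set containing $a$. So if $a$ is false, both sides must be answer sets. If $a$ is true, one side must be an answer set, and the other must be one after adding $\mathrm{fact}(a)$. □

A restriction can thus be replaced by a fresh copy of any system of the same type. We call it *available* if such a system can be built from a $\Gamma$-program and restrictions already known to be available. Existence of answer sets for systems with available restrictions reduces to $\mathrm{EAS}(\Gamma)$.

Given a list of atoms, we write a pair $(H,T)$ as a word. The letter 1 marks $H$, the letter $u$ marks $T\setminus H$, and 0 marks the other atoms. A *solution* is a word that denotes an SE-model. The *canonical program* $[s_1,\dots,s_k]$ is the union of all instances over the listed atoms that have all of $s_1,\dots,s_k$ as solutions.

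A template that violates a property gives an instance in a suitable canonical program: identify those of its atoms that lie in the same witnessing sets. This instance then excludes a particular word.

**Lemma 5.** If $\Gamma$ has none of (Z), (E), (M), then fact and need are available. If it also lacks (L), then all four restrictions are available.

*Proof.* Let $B=[01]$ on $(z,o)$ and $K=[0u1]$ on $(z,w,o)$, so that $B\subseteq K$. Every model $T$ of a template gives an instance in $B$, by sending $T$ to $o$ and the other atoms to $z$. The failures of (Z) and (E) show that $00$ and $0u$ are not solutions of $B$. If $T,U$ violate (M), send $U$ to $w$, $T\setminus U$ to $o$, and the rest to $z$. This shows that $001$ is not a solution of $K$.

*Fact.* If $10$ is not a solution of $B$, every model of $B$ contains $o$, and $\{o\}$ is an answer set. So $B$ has type 011 at $o$.

Otherwise, the models of every template are closed under complementation, and $B$ is symmetric in $z$ and $o$. Then the only models of $K$ are $011$ and $100$. The first is not an answer set. The second is one, since $u0$ is not a solution of $B$. So $K$ has type 011 at $z$.

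*Need.* If $11$ is not a solution of $B$, the only model of $K+\mathrm{fact}(o)$ is $011$, and $\{w\}$ is unfounded for it. This system has type 001 at $w$.

Otherwise, every template is satisfied by making all its atoms true. By (∗), $uu1$ is then a solution of $K$. Replace $z$ by $w$ in $K$ and add $\mathrm{fact}(o)$. The only model is $\{w,o\}$, and $\{w\}$ is unfounded for it. Again the type at $w$ is 001.

*Choice and ban.* Let
$$F=[1001,\ 0101]+\mathrm{fact}(o)\quad\text{on }(x,y,z,o).$$
If $T,S$ violate (L), send $T\setminus S$ to $x$, $S\setminus T$ to $y$, $T\cap S$ to $o$, and the rest to $z$. This excludes $u001$, and by symmetry $0u01$ is excluded too. Thus $\{x,o\}$ and $\{y,o\}$ are answer sets, and $F$ has type 111 at $x$.

The system $F+\mathrm{need}(y)$ has the answer set $\{y,o\}$. By (∗), each of its models $T$ that contains $x$ has the nonempty unfounded set $T\setminus\{x,o\}$. Its type at $x$ is therefore 100. □

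The next lemma expresses an arbitrary formula in the test for unfounded sets.

**Lemma 6.** Suppose that $\mathrm{Red}(\Gamma)$ is not Schaefer. Let $\psi$ be a nonempty CNF with variable set $Y$, each clause having two or three literals on distinct variables. In polynomial time one can construct a system $V(\psi)$ with the following properties.

1. Its atoms are those of a set $A\supseteq Y$ and one further atom $z$.
2. Its only restrictions are fact and need, and $z$ is unrestricted.
3. $A$ is a model, and every model contains $A$.
4. The sets $Y\setminus U$, for nonempty $U$ unfounded for $A$, are exactly the models of $\psi$.

*Proof.* Let $\Lambda$ consist of $\mathrm{Red}(\Gamma)$ and the unary relation $\{1\}$. This set is 1-valid. By F2, the operations preserving it are the projections and the constant operations with value 1.

Consider a clause with $k$ satisfying assignments, so that $k$ is 3 or 7. Introduce a variable for each element of $\{0,1\}^k$. Impose the $\Lambda$-constraints stating that an assignment to these variables is a $k$-ary operation preserving $\Lambda$. Their solutions are the $k$ projections and the constant 1.

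Write the satisfying assignments of the clause as the rows of a matrix. Its columns are distinct and nonzero. Identify the variable indexed by each column with the corresponding variable of the clause. Identify the variable indexed by $0^k$ with a variable $g$ common to all clauses. All other variables are private to the clause.

Let $A$ be the set of all variables. The only solution with $g=1$ makes all of $A$ true. The solutions with $g=0$ project onto exactly the models of $\psi$.

Implement each constraint coming from a pair $(\Pi,T)$ by an instance of $\Pi$ that sends $T$ to the variables of the constraint and the other atoms to $z$. Implement $\{1\}$ by fact, and impose need on all of $A$. Then $A$ is a model, and $U$ is unfounded for $A$ exactly when $A\setminus U$ satisfies the constraints. □

**Lemma 7.** If $\Gamma$ has none of (Z), (E), (M), and $\mathrm{Red}(\Gamma)$ is not Schaefer, then $\mathrm{EAS}(\Gamma)$ is coNP-hard.

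*Proof.* The restrictions in $V(\psi)$ are available by Lemma 5. If $A\cup\{z\}$ is a model, then $\{z\}$ is unfounded for it by (∗). So $A$ is the only candidate, and it is an answer set exactly when $\psi$ is unsatisfiable. □

For $b\in\{0,1\}$, a *$b$-switch* is a system with distinguished atoms $x$ and $c$ that contains $\mathrm{choice}(x)$ and $\mathrm{need}(c)$ and satisfies three conditions.

- **(S1)** It has an answer set with $x=b$.
- **(S2)** It has a model with $x\ne b$ for which every nonempty unfounded set contains $c$.
- **(S3)** Every model with $x\ne b$ has an unfounded set containing $c$.

**Lemma 8.** If $\Gamma$ has none of the six properties, then a 0-switch and a 1-switch exist.

*Proof.* Take $F$ from Lemma 5, and let
$$D(x,y)=F+\mathrm{ban}(z)+\mathrm{choice}(x)+\mathrm{choice}(y).$$
Each use of $D$ has its own atoms $z$ and $o$. All models of $D$ are answer sets. It allows the values $10$ and $01$ for $(x,y)$. It does not allow $00$, since (∗) would then make $u001$ a solution of $F$.

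Attaching $D(x,x')$ to a 0-switch on $(x',c)$ gives a 1-switch on $(x,c)$. If $D$ forbids $11$, the same construction also turns a 1-switch into a 0-switch.

Suppose first that $D$ allows $11$. Then $F+\mathrm{ban}(z)+\mathrm{choice}(x)+\mathrm{need}(y)$ is a 0-switch with $c=y$. Indeed, $\{y,o\}$ is an answer set. The only model containing $x$ is $\{x,y,o\}$, and its only nonempty unfounded set is $\{y\}$, which is unfounded by (∗). So both switches exist.

Suppose now that $D$ expresses $x\ne y$. It suffices to find a 1-switch. In both cases below, we add $\mathrm{ban}(z)$, $\mathrm{fact}(o)$, $\mathrm{need}(c)$ and $D(x,y)$ to a canonical program.

*Case 1: the second part of (R2) fails.* Use $[u0101,\ 11001]$ on $(c,x,y,z,o)$. Given witnesses $T,S,U$, send $U$ to $c$, $S\setminus T$ to $x$, $T\setminus S$ to $y$, the rest of $T\cap S$ to $o$, and all other atoms to $z$. This excludes $u1001$. The system has two models. The one with $x=1$ is an answer set. The one with $x=0$ has $\{c\}$ as its only nonempty unfounded set. So it is a 1-switch.

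*Case 2: the first part of (R2) fails.* Use $[uu0101,\ 101001]$ on $(c,e,x,y,z,o)$. Any models $T,S$ of a template, with $U$ unfounded for $T$, give an instance in this program by
$$U\cap S\mapsto c,\quad U\setminus S\mapsto e,\quad S\setminus T\mapsto x,\quad (T\setminus U)\setminus S\mapsto y,\quad (T\setminus U)\cap S\mapsto o,$$
with the other atoms sent to $z$. The failure of (R1) excludes $u01001$, which gives (S1). The failure of the first part of (R2) excludes $1u0101$. By (∗), $100101$ is then not a model, so $110101$ is the only model with $x=0$. For this model, $\{c,e\}$ is unfounded and $\{e\}$ is not, and no atom other than $c$ and $e$ belongs to an unfounded set. This gives (S2) and (S3). □

**Lemma 9.** If $\Gamma$ has none of the six properties, then $\mathrm{EAS}(\Gamma)$ is NP-hard. If in addition $\mathrm{Red}(\Gamma)$ is not Schaefer, it is $\Sigma_2^P$-hard.

*Proof.* All restrictions are available. The copies of switches below share only their distinguished atoms. Call a $b$-switch *on* if $x=b$, and *off* otherwise. The atom $x$ is never in an unfounded set.

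Given a 3CNF, introduce an atom $c_C$ for each clause $C$. For each literal of $C$, with variable $x$, add a switch on $(x,c_C)$ that is on exactly when the literal is true.

Given a satisfying assignment, choose models by (S1) and (S2). An unfounded set is disjoint from the switches that are on. It therefore contains no $c_C$, and by (S2) it is empty. Conversely, if a model falsifies $C$, the sets given by (S3) for the switches of $C$ together form a nonempty unfounded set. This proves NP-hardness.

For the second claim, consider the $\Sigma_2^P$-complete problem of deciding $\exists X\forall Y\,\neg\psi$, where every clause of $\psi$ has three distinct variables. For $x\in X$, introduce atoms $c_x$ and $d_x$. Obtain $\psi'$ from $\psi$ by replacing each $x$ by $c_x$ and adding the clauses $\neg c_x\vee\neg d_x$. Take $V(\psi')+\mathrm{ban}(z)$, and for each $x\in X$ add a 1-switch on $(x,c_x)$ and a 0-switch on $(x,d_x)$.

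Let $\tau$ be an assignment to $X$ under which $\psi$ is unsatisfiable. Extend $\tau$ to a model using $A$, (S1) and (S2), and let $U$ be unfounded for it. The set $U$ avoids $c_x$ if $\tau(x)=1$, and avoids $d_x$ otherwise. If $U$ met $A$, Lemma 6 would give a model of $\psi'$ with $c_x=\tau(x)$ for all $x$, a contradiction. So $U$ avoids $A$, and by (S2) it is empty.

Conversely, consider any model whose assignment $\tau$ to $X$ leaves $\psi$ satisfiable. Then $\psi'$ has a model with $c_x=\tau(x)$ and $d_x=1-\tau(x)$. Lemma 6 gives a nonempty set unfounded for $A$ which, among the atoms $c_x,d_x$, contains exactly those whose switches are off. Adding the sets given by (S3) for those switches yields an unfounded set of the whole system. □

We can now state the classification. Hardness refers to polynomial-time many-one reductions.

**Theorem 1.** Let $\Gamma$ be a language whose templates all have models.

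**(A)** $\mathrm{EAS}(\Gamma)$ is in P if
1. $\Gamma$ has (Z) or (E); or
2. $\Gamma$ has (M), and $\mathrm{Mod}(\Gamma)$ is Schaefer or 1-valid; or
3. $\Gamma$ has (L), and $\mathrm{Red}(\Gamma)$ is Schaefer; or
4. $\Gamma$ has (R1) or (R2), and both $\mathrm{Mod}(\Gamma)$ and $\mathrm{Red}(\Gamma)$ are Schaefer.

**(B)** Otherwise, if $\Gamma$ has (M) or $\mathrm{Red}(\Gamma)$ is Schaefer, the problem is NP-complete.

**(C)** Otherwise, if $\Gamma$ has (L), (R1) or (R2), the problem is coNP-hard and in $\Theta_2^P$.

**(D)** Otherwise, the problem is $\Sigma_2^P$-complete.

In particular, $\mathrm{EAS}(\Gamma)$ is in P, is polynomial-time Turing equivalent to SAT, or is $\Sigma_2^P$-complete. For finite $\Gamma$, it is decidable which of (A)–(D) applies.

*Proof.* The upper bounds follow from Lemmas 1–3 and F1.

The statement involves finitely many conditions, and each failure is witnessed by one template. For the lower bounds we may therefore pass to a finite subset of $\Gamma$ that satisfies exactly the same conditions. Assume that (A) does not apply, so that (Z) and (E) fail.

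If (M) holds, $\mathrm{Mod}(\Gamma)$ is not Schaefer, 0-valid or 1-valid. Lemma 1(3) and F1 give NP-hardness.

Suppose that (M) fails and $\mathrm{Red}(\Gamma)$ is Schaefer. Then (L) fails, so all restrictions are available. If (R1) or (R2) holds, $\mathrm{Mod}(\Gamma)$ is not Schaefer. Imposing choice on every atom makes every model an answer set, while fact and ban supply constants. So F1 gives NP-hardness. If neither (R1) nor (R2) holds, Lemma 9 applies. This proves (B).

In the remaining cases (M) fails and $\mathrm{Red}(\Gamma)$ is not Schaefer. Lemma 7 gives (C), and Lemma 9 gives (D). For finite $\Gamma$, all conditions can be checked by listing the SE-models of the templates. □

Each arity class of Truszczyński (2011), including those with unbounded arities, is generated by a language with one rule for each permitted arity. Case (C) cannot occur for these classes. If $\mathrm{Red}(\Gamma)$ is not Schaefer, some rule has two head atoms. Then $a|b\leftarrow$ is permitted, and this rule violates (L), (R1) and (R2). Theorem 1 thus specializes to a trichotomy between P, NP-complete and $\Sigma_2^P$-complete, as in that paper.

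For general templates, case (C) is needed. Recall that UNIQUE SAT asks whether a CNF has exactly one model. It is coNP-hard (Blass and Gurevich 1982).

**Proposition 1.** There is a template $\Pi$ such that $\mathrm{EAS}(\{\Pi\})$ is many-one equivalent to UNIQUE SAT.

*Proof.* Use atoms $a_i,a_i'$ for $i=1,2,3$. Let $\mathcal S$ consist of the sets that contain exactly one of $a_i,a_i'$ for each $i$, and at least one $a_i$. Let $\Pi$ contain a constraint excluding each set outside $\mathcal S$. Further, for each $T\in\mathcal S$ and each $H\subseteq T$ not of the form $T\cap S$ with $S\in\mathcal S$, include the rule with head $T\setminus H$, positive body $H$, and negative body the complement of $T$. The members of $\mathcal S$ are pairwise incomparable. Hence the SE-models of $\Pi$ are exactly the pairs $(T\cap S,T)$ with $T,S\in\mathcal S$.

This template has (L), and the models of any $\{\Pi\}$-program $P$ within $\mathit{At}(P)$ are pairwise incomparable. So an answer set is the only model. It follows that $P$ has an answer set exactly when it has a unique SE-model over $\mathit{At}(P)$. This is an instance of UNIQUE SAT.

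Conversely, given a 3CNF, introduce an atom for each literal. For each clause, send the $a_i$ to its literals and the $a_i'$ to their complements. The SE-models of the resulting program correspond bijectively to ordered pairs of satisfying assignments. Finally, CNFs reduce to 3CNFs with the number of models preserved. □

The classification also covers credulous reasoning with a negative literal.

**Corollary 1.** For every language $\Gamma$, deciding whether a given $\Gamma$-program has an answer set omitting a given atom is many-one equivalent to $\mathrm{EAS}(\Gamma\cup\{\{\leftarrow a\}\})$. It is therefore classified by Theorem 1.

*Proof.* In one direction, add the constraint. In the other, identify all atoms subject to the added constraints with one fresh atom, remove these constraints, and ask for an answer set omitting that atom. □

## 4 The Case of Strong Negation

An *extended template* is a program over literals $a$ and ${\sim}a$ (Gelfond and Lifschitz 1991). Its answer sets are obtained by treating literals as atoms and requiring consistency. Substitutions still send atoms to atoms, so ${\sim}a$ becomes ${\sim}\sigma(a)$. A template is *normal* if each head has at most one literal.

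We will realize any $L\in\Sigma_2^P$ in two steps. The first step encodes $L$ as a problem about coloured structures. The second step simulates that problem by templates.

A *scheme* consists of a finite relational signature, a finite set $W$ of unary predicates, and a program $\Pi_{R,c}$ for each $r$-ary symbol $R$ and each $c\in\{0,1\}^r$. The program $\Pi_{R,c}$ has no negation and no constraints. Its atoms are $\mathit{goal}$ and the atoms $p(i)$ with $p\in W$ and $1\le i\le r$.

A *structure* $\mathcal A$ is a finite set of tuples $R(e_1,\dots,e_r)$. Let $\chi$ colour its elements with 0 and 1. Each tuple contributes the program $\Pi_{R,(\chi(e_1),\dots,\chi(e_r))}$, with $p(i)$ replaced by $p(e_i)$. We write $\mathcal A_\chi$ for the union of these programs. The scheme *accepts* $\mathcal A$ if $\mathcal A_\chi$ classically entails $\mathit{goal}$ for some $\chi$.

**Lemma 10.** For every $L\in\Sigma_2^P$ there is a scheme whose acceptance problem is polynomial-time Turing reducible to $L$, and to which $L$ many-one reduces using only connected structures. If $L\in\mathrm{NP}$, its programs can be taken to be Horn.

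*Proof.* Write $w\in L$ as $\exists y\forall z\,\varphi(w,y,z)$, with polynomial-length $y,z$ and a polynomial-time predicate $\varphi$.

*An automaton.* Take a deterministic one-tape machine whose cells each hold a letter and two bits. It starts on the letter $\triangleright$, which is followed by $w$, with blanks $\square$ elsewhere. It reads $y$ and $z$ from the two bit tracks to the right of $\triangleright$ and ignores all other bits. By the standard oblivious simulation, we may assume that it halts on its starting cell after exactly $\tau(|w|)$ steps, accepting if and only if $\varphi$ holds. Here $\tau$ is polynomially bounded and polynomial-time computable. The halting configuration then stays fixed.

We simulate the machine by a trellis automaton (Culik, Gruska and Salomaa 1984). This is a finite set $Q$ with a map $\delta:Q^2\to Q$, evaluated by
$$\mathrm{val}(q)=q,\qquad \mathrm{val}(q_1\dots q_n)=\delta\big(\mathrm{val}(q_1\dots q_{n-1}),\mathrm{val}(q_2\dots q_n)\big).$$
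Let one level of evaluation pair up neighbouring cells. Let the next level apply the machine's transition to the three cells in two overlapping pairs. The value of $2s+1$ cells then records the middle cell after $s$ steps.

Call a word of letters *well formed* if it belongs to ${\vdash}\,\square^*\,{\triangleright}\,\{0,1\}^*\,\square^*\,{\dashv}$. The machine treats the two end markers as blanks. We let the value also record the last letter of the word and the state that a finite automaton for this format reaches on it. Both can be computed by $\delta$.

Let $\iota(a,\beta,\gamma)\in Q$ be the initial value of a cell with letter $a$ and bits $\beta,\gamma$. Let $Q_+$ consist of the values that record a well-formed word and a cell holding the head in the accepting state. Call $a_1\dots a_n$ *good* if
$$\exists\beta_1\dots\beta_n\ \forall\gamma_1\dots\gamma_n:\quad \mathrm{val}\big(\iota(a_1,\beta_1,\gamma_1)\dots\iota(a_n,\beta_n,\gamma_n)\big)\in Q_+.$$
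A word is good exactly when it is well formed, has length $2s+1$ with $\triangleright$ in the middle, and its binary part $w$ satisfies $s\ge\tau(|w|)$ and $w\in L$. If $L\in\mathrm{NP}$, we let $\iota$ ignore $\gamma$.

*Defects.* The signature has a unary symbol $U_a$ for each letter $a$, and a ternary symbol $E$. An element in $U_a$ is a *leaf* with label $a$. An element is *inner* if it is the first entry of an $E$-tuple. A *defect* is any of the following.

- **(D1)** Two different $E$-tuples agree in some coordinate.
- **(D2)** There are tuples $E(x,l,r)$, $E(l,l',l'')$ and $E(r,r',r'')$ with $l''\ne r'$.
- **(D3)** An element has two labels, or is both a leaf and inner; or, in some $E(x,l,r)$, one of $l,r$ is a leaf and the other is inner.

Each tuple $U_a(x)$ contributes the fact $\mathit{lab}_a(x)$. Each tuple $E(x_1,x_2,x_3)$ contributes, for all $i\ne j$ and $\beta\in\{0,1\}$,
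$$p_{i,j,\chi(x_j)}(x_i)\leftarrow\ ;\qquad \mathit{goal}\leftarrow p_{i,j,0}(x_i),\,p_{i,j,1}(x_i);\qquad \mathit{goal}\leftarrow p_{1,3,\beta}(x_2),\,p_{1,2,1-\beta}(x_3).$$
These rules derive $\mathit{goal}$ for some colouring exactly when (D1) or (D2) occurs, since two elements can be coloured differently exactly when they are distinct. The predicates $\mathit{lab}_a$ and $p_{1,2,\beta}$ identify leaves and inner elements. We detect (D3) by rules with head $\mathit{goal}$ and two such atoms in the body.

*Evaluation.* Each tuple $U_a(x)$ also contributes
$$v_{\iota(a,\chi(x),0)}(x)\ |\ v_{\iota(a,\chi(x),1)}(x)\leftarrow.$$
For $L\in\mathrm{NP}$ this is a single fact. Each tuple $E(x,l,r)$ also contributes
$$v_{\delta(q,q')}(x)\leftarrow v_q(l),\,v_{q'}(r)\quad(q,q'\in Q);\qquad \mathit{goal}\leftarrow v_q(x)\quad(q\in Q_+).$$

A structure with a defect is accepted, and defects can be found in polynomial time. Suppose there is none. We define *frontiers* inductively. The frontier of a leaf is the leaf itself. If $E(x,l,r)$ holds and both $l$ and $r$ have frontiers, then by (D2), (D3) and induction these have the form $e_1\dots e_{n-1}$ and $e_2\dots e_n$. We give $x$ the frontier $e_1\dots e_n$. Frontiers are unique by (D1) and (D3), and they can be computed in polynomial time.

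Once a disjunct is chosen at each leaf, the rules compute val on every frontier. They derive no $v$-atom for elements without a frontier.

Consecutive entries of a frontier are the second and third entries of an $E$-tuple. By (D1), each of them determines the other. A leaf therefore determines any well-formed frontier that contains it, and its position there: walk back to $\vdash$ and forward to $\dashv$. So well-formed frontiers have no repeated leaves, and different ones are disjoint.

The colours and the disjuncts can thus be chosen independently on different well-formed frontiers. Consequently, the structure is accepted exactly when some frontier spells a good word. This is decided with queries to $L$.

Conversely, given $w$, pad it to a well-formed word of length $2s+1$, with $\triangleright$ in the middle and $s\ge\tau(|w|)$. Take the intervals of this word as elements, and label the intervals of length one. Let $E$ relate each longer interval to its two maximal proper subintervals. This structure is connected, has no defect, and is accepted exactly when $w\in L$. □

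In the second step, each element becomes a block of atoms. The main task is to control programs whose blocks overlap or contain repeated atoms.

**Lemma 11.** For every scheme there is a finite set $\Gamma$ of extended templates such that $\mathrm{EAS}(\Gamma)$ is polynomial-time Turing reducible to the acceptance problem, and acceptance of connected structures many-one reduces to $\mathrm{EAS}(\Gamma)$. If the scheme is Horn, the templates are normal.

*Proof.* *Specifying templates.* Suppose that for every assignment $t:X\to\{0,1\}$ we are given a program $\Pi_t$ over $X$, without negation or constraints. We form an extended template as follows.

- For each $a\in X$, include $\leftarrow a,{\sim}a$ and $\leftarrow\mathit{not}\ a,\mathit{not}\ {\sim}a$.
- For each $t$, include the rules of $\Pi_t$, replacing each atom by its literal true under $t$, and adding $\mathit{not}\ \ell$ to the body for every literal $\ell$ over $X$ that is false under $t$.

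Let $P$ be a union of instances of such templates. Its models over $\mathit{At}(P)$ correspond to assignments $t$. In the reduct for $t$, the only rules with nonempty heads that survive from an instance with substitution $\sigma$ are those coming from $\Pi_{t\circ\sigma}$. Let $P_t$ be the union of the programs $\Pi_{t\circ\sigma}\sigma$. Then $t$ gives an answer set exactly when $P_t$ entails every atom of $P$. In that case we say that $t$ *solves* $P$.

*The templates.* We may assume that $|W|\ge2$. Put $m=|W|+5$, and identify $W$ with $\{3,\dots,m-3\}$. A *block* is an $m$-tuple of atoms. Its *pattern* under $t$ is the set $O$ of positions whose atoms have value 1. The two *colour patterns* are
$$O_0=\{1,\dots,m-3\},\qquad O_1=\{1,\dots,m-2\}.$$
The pattern assigns a role to each position.

- If $2\le|O|\le m-2$, there is exactly one *source*. It is the last position of $O$ if $|O|=3$, and the first position of $O$ otherwise.
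- If $O$ is a colour pattern, the positions in $W$ are *wires*.
- All other positions are *links*.

Every block has a link, and every position with value 0 is a link. If there is a source, then $O$ also contains a link.

The template for an $r$-ary symbol $R$ has $r$ disjoint blocks of distinct atoms $(i,j)$, where $1\le i\le r$ and $1\le j\le m$. Its program $\Pi_t$ contains:

1. a fact for every source;
2. the rule $a\leftarrow a'$ for every atom $a$ of the template and every link $a'$;
3. if the patterns are $O_{c_1},\dots,O_{c_r}$, the program $\Pi_{R,c}$, with $p(i)$ replaced by the wire $(i,p)$ and $\mathit{goal}$ by the link $(1,2)$.

The rules in item 2 are a form of saturation (Eiter and Gottlob 1995).

Regard a $\Gamma$-program $P$ as a list of instances, two of which are adjacent if they share an atom. An instance is *derived* under $t$ if $P_t$ entails all its atoms. By item 2, this holds as soon as an atom in one of its link positions is entailed.

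*Claim 1. Let $P$ be connected. If some instance is derived under $t$, and all atoms with value 0 are entailed, then $t$ solves $P$.*

An instance containing an atom with value 0 has an entailed link, so it is derived. Any other instance has only links, so it is derived whenever an adjacent instance is. Connectedness gives the claim.

*Claim 2. Split the instances of $P$ into nonempty parts $P_1,P_2$. If the parts share no atom, $P$ is solvable exactly when both are. If $P$ is connected and the parts share exactly one atom, $P$ is solvable exactly when at least one of them is.*

The first statement is immediate. For the second, an assignment solving one part extends, by the value 1, to an assignment solving $P$, by Claim 1.

Suppose that neither part is solvable, and fix $t$. Each $(P_i)_t$ has a model $H_i\subsetneq\mathit{At}(P_i)$. If $H_1$ contains the shared atom, then $H_1\cup\mathit{At}(P_2)$ is a model of $P_t$ that omits an atom. The case of $H_2$ is symmetric. If neither contains the shared atom, then $H_1\cup H_2$ is such a model. This proves Claim 2.

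Call a block *proper* if its entries are distinct, and *inert* if at least $m-1$ of them are equal. An inert block has only links, under every assignment. Call $P$ *separated* if every block is proper or inert, and no proper block shares an atom with a different block.

*Claim 3. Suppose that $P$ cannot be split into two nonempty parts sharing at most one atom. If $P$ is not separated, it is solvable.*

We distinguish three cases. In each, the atoms not mentioned receive the value 1.

(a) *Some block is neither proper nor inert.* Then some atom $v$ fills between 2 and $m-2$ of its positions. Give its other atoms the value 0. Now $v$ is both a source and a link of this block. Its instance is derived, and Claim 1 applies.

(b) *Two different proper blocks $b,b'$ share at least two atoms.* Suppose that two shared atoms $v,v'$ occur in opposite orders, with $v$ first in $b$. Give all other atoms of $b$ and $b'$ the value 0.

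If there is no such pair, then $b'$ has an atom $y$ outside $b$. Choose shared atoms $v,v'$ with $v$ first, and give the value 0 to all atoms of $b$ and $b'$ except $v,v',y$. The pattern of $b'$ then has size three, so its source is not $v$.

In both situations, $v$ is the source of $b$ and a link of $b'$, while $v'$ is a link of $b$. So an instance containing $b'$ is derived, and then so is one containing $b$. Claim 1 applies.

(c) *Neither (a) nor (b) holds.* Then a proper block $b$ shares an atom $v$ with a different block $b'$. Let $j$ be the position of $v$ in $b$. Give $b$ the pattern $\{j,j+1\}$ if $j<m$, and $\{m-2,m-1,m\}$ if $j=m$. Thus $v$ is its source.

Every other block is inert or has at most one position with value 0, so it has only links. An instance containing $b'$ is therefore derived. Every occurrence of an atom other than $v$ is a link. By hypothesis, any two instances are joined by a chain in which consecutive instances share an atom other than $v$. Hence all instances are derived, and Claim 3 follows.

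For a separated program $P$, define a structure $\mathcal A$. It has a tuple $R(b_1,\dots,b_r)$ for each instance of the template for $R$ whose blocks $b_1,\dots,b_r$ are all proper.

*Claim 4. A connected separated program $P$ is solvable exactly when $\mathcal A$ is accepted.*

Suppose that $\mathcal A_\chi$ entails $\mathit{goal}$. Give each element $b$ of $\mathcal A$ the pattern $O_{\chi(b)}$, and give all other atoms the value 1. Let $H$ be a model of $P_t$. If $H$ contained no link, its wires would define a model of $\mathcal A_\chi$ without $\mathit{goal}$. So $H$ contains a link, and hence all atoms of some instance. Two adjacent instances share a proper block or an atom of inert blocks. In either case they share an atom that is a link in both. Thus $H$ contains all atoms.

Conversely, suppose that $\mathcal A$ is not accepted, and fix $t$. Colour each element by $c$ if its pattern is $O_c$, and arbitrarily if it has no colour pattern. Take a model $N$ of $\mathcal A_\chi$ without $\mathit{goal}$. Let $H$ consist of all sources, together with the wires $p$ of those blocks $b$ with a colour pattern for which $p(b)\in N$. Since $P$ is separated, each atom has a single role, so $H$ contains no link. It satisfies all three kinds of rules. Thus $t$ does not solve $P$, which proves Claim 4.

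*The reductions.* Given $P$, apply Claim 2 repeatedly, splitting off connected components first. Splits can be found in polynomial time, and their number is less than the number of instances. Decide each remaining part by Claim 3, or by Claim 4 and one acceptance query.

Conversely, given a connected structure, assign disjoint proper blocks to its elements and take one instance for each tuple. Claim 4 shows that this is a many-one reduction. □

Lemmas 10 and 11 together give the main result of this section.

**Theorem 2.** For every $L\in\Sigma_2^P$ there is a finite set $\Gamma$ of extended templates such that, in polynomial time, $L$ many-one reduces to $\mathrm{EAS}(\Gamma)$ and $\mathrm{EAS}(\Gamma)$ Turing reduces to $L$. If $L\in\mathrm{NP}$, the templates can be taken to be normal.

**Corollary 2.** Assume that $\mathrm P\ne\mathrm{NP}$.

1. There is a finite set $\Gamma$ of normal extended templates for which $\mathrm{EAS}(\Gamma)$ is in NP, is not in P, and is not NP-hard even under Turing reductions.
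2. It is undecidable whether a given finite set $\Gamma$ of normal extended templates has $\mathrm{EAS}(\Gamma)\in\mathrm P$.

*Proof.* By Ladner (1975), some $L\in\mathrm{NP}$ is neither in P nor NP-hard under Turing reductions. Theorem 2 gives (1).

For (2), given a Turing machine $M$, let $L_M$ consist of the satisfiable formulas $\psi$ such that $M$ halts on the empty input within $|\psi|$ steps. This language is empty if $M$ does not halt, and is NP-complete otherwise. The constructions in Lemmas 10 and 11 compute the corresponding $\Gamma$ from $M$. □

## 5 Discussion

The trichotomy for rule arities extends, up to Turing reductions, to every finite set of disjunctive templates. The criteria depend only on the SE-models of the templates. Unless the polynomial hierarchy collapses, they determine exactly when the problem is in P, when it is NP-complete, and when it is $\Sigma_2^P$-complete.

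With strong negation, no such classification is possible unless P = NP. This contrasts with classical constraint satisfaction, where the dichotomy survives the passage from two values to any finite domain (Bulatov 2017; Zhuk 2020).

Three questions remain open. First, we have not determined all many-one degrees in case (C) of Theorem 1. Second, Theorem 2 uses templates with many rules, and it does not settle the case of one-rule templates with strong negation. Third, neither theorem classifies templates that use double default negation, or arbitrary formulas of equilibrium logic, without strong negation. Property (∗) fails for such templates, and Lemmas 5, 7 and 8 rely on it.
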